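# RATE OF CONVERGENCE OF SPACE DECOMPOSITION METHODS FOR POTENTIAL FLOW UP TO THE SONIC LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive and multiplicative Schwarz methods with exact local solvers are studied for the full potential equation. The potential is prescribed on the open boundary, the gas slips along the walls, and the energy is continued convexly beyond the speed of sound. For flow past one profile in the plane, or past bodies without handles in space, we prove global linear convergence at a rate independent of the peak Mach number $M\le1$. The walls need only be Lipschitz. In general domains with smooth walls, and for strictly subsonic flows with a single-valued potential, the rate is controlled by the distance from choking. The rate depends on the overlap. For finite elements it is independent of the mesh and holds until the discretization error is reached. Examples without fine-grid discretization show that the choking condition cannot be dropped, and that the worst-case relative error reduction of the two level method on a square has order $H^2+1-M$, where $H$ is the size of the subdomains and overlaps.

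*Key words and phrases.* Domain decomposition, space decomposition, full potential equation, sonic limit, Friedrichs inequality.

## 1. Introduction

This work estimates the rate of convergence of space decomposition methods for compressible potential flow when the speed approaches, or reaches, the speed of sound.

Tai and Espedal [14] analysed an additive and a multiplicative method for minimizing a convex functional whose derivative has monotonicity constant $K$ and Lipschitz constant $L$. They pointed to everywhere subsonic flow as an application. For that problem $K$ is of order $1-M$, where $M$ is the largest Mach number in the flow. Their estimate therefore degenerates as soon as one point of the flow becomes nearly sonic.

Later theories have the same limitation. Tai and Xu [15] and Park [11] allow the convexity to degenerate like a power, but then obtain algebraic rates. For the $p$-Laplacian, Lee and Park [9] prove asymptotic linear convergence from a weighted Friedrichs inequality whose constant depends on the discrete solution. Schwarz methods for the full potential equation have been studied computationally in [3]. We know of no earlier linear rate that is uniform in $M$.

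We show that the relevant quantity is the mass flux through the throats of the domain. We define a *choking ratio* $\theta\in[0,1]$. In a nozzle it is the mass flux divided by the largest flux that the narrowest section can carry. For flow past a single profile it is zero. With overlap $\delta$, both algorithms reduce the energy error of the continuous problem, from any initial guess, by the factor

$$
1-c\,\delta^2\quad\text{if }\theta=0,\qquad\qquad 1-c\,\delta^2e^{-C/(1-\theta)}\quad\text{if }\theta<1 .
$$

The constants do not depend on the flow. The first bound covers all weak solutions with $M\le1$ and allows Lipschitz walls and circulation. The second requires smooth walls, a single-valued potential and $M<1$.

Following Lions [10], we decompose the error with a partition of unity, and we measure it in a quasi-norm as in [1], [9]. The new ingredient is a Friedrichs inequality for the linearized flow operator that survives the loss of ellipticity. It comes from conservation of mass and momentum together with irrotationality. These laws were used in [4], [6] to construct sonic limits by compensated compactness; here they give a quantitative estimate. For $\theta>0$ we also use Bernstein's classical identity for the speed, with an exponential weight in the potential.

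The problem is stated in §2. The Friedrichs inequality is proved in §3 and the convergence theorem in §4. Applications and lower bounds are given in §5.

## 2. Statement of the problem and the algorithms

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with outer normal $\nu$. Its boundary consists of a nonempty closed part $\Gamma_D$ and the walls $\Gamma_w=\partial\Omega\setminus\Gamma_D$. We assume that the two parts meet regularly: each boundary point has a neighbourhood with a bi-Lipschitz map onto $(-1,1)^d$ that takes $\Omega$ to one of

$$
\{x_1>0\},\qquad\{x_d>0\},\qquad\{x_1>0,\ x_d>0\}.\tag{2.1}
$$

In the first and third cases $\Gamma_D$ corresponds to the face $x_1=0$. In the second case it is absent.

The velocity $U$, with speed $q=|U|$, satisfies

$$
\operatorname{curl}U=0,\quad \nabla\cdot(\rho(q)U)=0\ \text{ in }\Omega,\qquad U\cdot\nu=0\ \text{ on }\Gamma_w .\tag{2.2}
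$$

We normalize the sonic speed to $1$ and write $j(q)=q\rho(q)$. For a polytropic gas with exponent $\gamma>1$,

$$
\rho(q)=\Big(1-\frac{\gamma-1}{\gamma+1}q^2\Big)^{1/(\gamma-1)},\qquad 0\le q\le1 .
$$

Both $j'(q)$ and one minus the local Mach number are then comparable to $1-q$.

Iterates may be supersonic, so we continue the law, for instance by $j'(q)=\min(q-1,1)$ for $q>1$. This is Shiffman's device [12], [2], applied at the sonic speed itself, so that no subsonic state is changed. We use only the following properties:

$$
j(0)=0,\qquad j'\text{ is Lipschitz},\qquad j'(q)\approx\omega(q):=\min(|1-q|,1),\tag{2.3}
$$

and $\rho$ is a smooth function of $q^2$ on $[0,1)$. They imply $\rho\approx1$.

Let $V$ be the closure in $H^1(\Omega)$ of the smooth functions that vanish near $\Gamma_D$. Fix a curl-free field $U_0\in L^2$, which carries the boundary values and any circulation. Consider

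$$
\min_{v\in V}F(v),\qquad F(v)=\int_\Omega W(U_0+\nabla v),\qquad W(\xi)=\int_0^{|\xi|}j(r)\,dr .\tag{2.4}
$$

Since $W$ is strictly convex and $W(\xi)\approx|\xi|^2$, there is a unique minimizer $u$. Throughout we assume that

$$
U=U_0+\nabla u\quad\text{satisfies}\quad q_{\max}:=\|U\|_{L^\infty}\le1 .\tag{2.5}
$$

By convexity, every weak solution of (2.2) with speed at most $1$ arises in this way.

The Hessian $W''(\xi)$ has the eigenvalue $j'(|\xi|)$ along $\xi$ and the eigenvalue $\rho(|\xi|)$ across it. If $\zeta_\perp$ denotes the part of $\zeta$ orthogonal to $\xi$, then

$$
|\zeta|_\xi^2:=\zeta\cdot W''(\xi)\zeta\approx|\zeta_\perp|^2+\omega(|\xi|)\,|\zeta|^2 .\tag{2.6}
$$

Next we define the choking ratio. Let $\mathcal X$ consist of the fields $\alpha\in L^1(\Omega;\mathbb R^d)$ for which there is a matrix field $\operatorname{curl}\alpha\in L^1$ with

$$
\int_\Omega(\alpha_k\partial_l\phi-\alpha_l\partial_k\phi)=\int_\Omega(\operatorname{curl}\alpha)_{kl}\,\phi
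$$

for all Lipschitz $\phi$ vanishing near $\overline{\Gamma_w}$. Thus $\alpha$ can be extended by zero across $\Gamma_D$ without creating additional curl. Put $Z=\{\beta\in\mathcal X:\operatorname{curl}\beta=0\}$ and

$$
\theta=\sup_{0\ne\beta\in Z}\frac{\int_\Omega\rho U\cdot\beta}{j(1)\,\|\beta\|_{L^1}}\in[0,1].\tag{2.7}
$$

This ratio of flux to cut area is in the spirit of [13]. It is computed for the usual geometries in §5.

Let $V^h\subset V$ be a closed subspace, either $V$ itself or a finite element space, and let $u_h$ minimize $F$ over $V^h$. Let $V_0,\dots,V_m$ be closed subspaces of $V^h$. The coarse space $V_0$ may be $\{0\}$. We write $\|\cdot\|$ for the $L^2$ norm and assume that there are $0<\delta\le1$ and functions $\chi_i:\Omega\to[0,1]$ such that every $e\in V^h$ has a decomposition

$$
e=\sum_{i=1}^me_i,\quad e_i\in V_i,\qquad\sum_{i=1}^m\|\nabla e_i-\chi_i\nabla e\|^2\le C_0\,\delta^{-2}\|e\|^2 .\tag{2.8}
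$$

Let $T_i(w)$ be the minimizer of $F(w+\cdot)$ over $V_i$. The two algorithms of [14] take the following form.

**Algorithm 2.1** (additive).

*Step 1.* Take $u^0\in V^h$ and weights $\alpha_i>0$ with $\sum_{i=0}^m\alpha_i\le1$.

*Step 2.* Given $u^n$, compute all $T_i(u^n)$ in parallel and put $u^{n+1}=u^n+\sum_i\alpha_iT_i(u^n)$.

**Algorithm 2.2** (multiplicative).

*Step 1.* Take $u^0\in V^h$.

*Step 2.* Given $u^n$, put $w_0=u^n$ and $w_{i+1}=w_i+T_i(w_i)$ for $i=0,\dots,m$. Put $u^{n+1}=w_{m+1}$.

The constants $c$, $C$, and those hidden in $\lesssim$ and $\approx$, depend only on $\Omega,\Gamma_D,j,m,C_0$ and $\min_i\alpha_i$. They do not depend on the flow, the initial guess or $\delta$.

## 3. A Friedrichs inequality for subsonic and sonic flows

We begin with the estimate that replaces uniform convexity.

**Theorem 3.1.** *Let $U$ satisfy (2.5). The inequality*

$$
\|v\|^2\le C_F\int_\Omega|\nabla v|_U^2,\qquad\forall v\in V,\tag{3.1}
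$$

*holds in each of the following cases.*

(a) *If $\theta=0$, it holds with $C_F=C$.*

(b) *If $\Gamma_w$ is smooth with bounded curvature, $U=\nabla\Phi$ for a single-valued $\Phi$, and $q_{\max}<1$, it holds with $C_F=Ce^{C/(1-\theta)}$.*

The proof needs four lemmas. The first concerns only the domain.

**Lemma 3.2.** *For every $\alpha\in\mathcal X$ there is $\beta\in Z$ with $\|\alpha-\beta\|_{L^1}\lesssim\|\operatorname{curl}\alpha\|_{L^1}$.*

*Proof.* On a bounded convex set, Poincaré's homotopy formula, averaged smoothly over base points in a ball, gives

$$
\alpha=\nabla P\alpha+P'\operatorname{curl}\alpha .
$$

The kernels of $P$ and $P'$ are continuous off the diagonal and bounded by $C|x-y|^{1-d}$; see [7]. Both operators are therefore compact on $L^1$.

Regard $\alpha$ as a 1-form, and cover $\overline\Omega$ by finitely many interior balls and charts (2.1). Exterior differentiation commutes with bi-Lipschitz changes of variables. In a chart that meets $\Gamma_D$, extend $\alpha$ by zero across $x_1=0$ and take the base points in $\{x_1<0\}$. Then $P\alpha$ vanishes for $x_1<0$.

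Let $\{\eta_l\}$ be a smooth partition of unity for this cover, let $P_l,P_l'$ be the local operators, and put $\phi=\sum_l\eta_lP_l\alpha$. Then $\phi\in W^{1,1}(\Omega)$ has zero trace on $\Gamma_D$, so $\nabla\phi\in Z$. Moreover,

$$
\alpha-\nabla\phi=\sum_l\big(\eta_lP_l'\operatorname{curl}\alpha-(P_l\alpha)\nabla\eta_l\big).
$$

If the lemma were false, there would be fields $\alpha_k$ with $\operatorname{dist}_{L^1}(\alpha_k,Z)=1$, $\|\alpha_k\|_{L^1}\le2$ and $\operatorname{curl}\alpha_k\to0$ in $L^1$. By compactness, a subsequence of $\alpha_k-\nabla\phi_k$ would converge in $L^1$. Its limit would lie in $Z$, a contradiction. ∎

By density it suffices to prove (3.1) for smooth $v$ vanishing near $\Gamma_D$. Fix such a $v$. In case (a) put $\lambda=0$ and $G=1$. In case (b) put $G=e^{\lambda\Phi}$, with $\lambda>0$ to be chosen. In both cases $\nabla G=\lambda GU$. With $\omega=1-q$, define

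$$
N=\int Gv^2,\qquad Q=\int Gq^2v^2,\qquad R=\lambda^2\!\int G\omega^2q^2v^2,\qquad J=\int G|\nabla v|_U^2 .
$$

The constants in the next three lemmas do not depend on $\lambda$. We write $(a\wedge b)_{kl}=a_kb_l-a_lb_k$. By (2.6),

$$
|U\wedge\zeta|\lesssim q\,|\zeta|_U .\tag{3.2}
$$

**Lemma 3.3** (mass). *We have*

$$
\int Gv^2q\,\big(j(q)-\theta j(1)\big)\le C(NJ)^{1/2}.\tag{3.3}
$$

*Proof.* The field $\alpha=Gv^2U$ belongs to $\mathcal X$. Since $U$ is curl-free and $\nabla G$ is parallel to $U$, we have $\operatorname{curl}\alpha=2Gv\,\nabla v\wedge U$. By (3.2) and Lemma 3.2 there is $\beta\in Z$ with $\|\alpha-\beta\|_{L^1}\lesssim(NJ)^{1/2}$. Since $|\rho U|\le j(1)$, definition (2.7) gives

$$
\int\rho U\cdot\alpha\le\theta j(1)\|\alpha\|_{L^1}+2j(1)\|\alpha-\beta\|_{L^1}.
$$

This is (3.3). ∎

**Lemma 3.4** (momentum). *We have $N\lesssim Q+R+J$.*

*Proof.* We first construct a multiplier. Patch together the inward vertical directions of the Lipschitz graphs that describe $\partial\Omega$; compare [5, §1.5]. This gives a smooth field $Y$ with

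$$
-Y\cdot\nu\ge c\ \text{ on }\partial\Omega,\qquad Y\cdot\nabla\operatorname{dist}(\cdot,\partial\Omega)\ge c\ \text{ a.e. in an inner collar},
$$

and $x+tY(x)\in\Omega$ for $x$ in the collar and small $t\ge0$. For large constants $C$ and $\mu$, the Lipschitz field $X_0=Ce^{\mu\operatorname{dist}(\cdot,\partial\Omega)}Y$ has $\nabla\cdot X_0\ge1$ in the collar. We can therefore choose $f\in C_c^\infty(\Omega)$ with $f\ge1-\nabla\cdot X_0$ in $\Omega$.

Take a small ball $B$, centred on $\Gamma_D$, whose closure misses $\overline{\Gamma_w}$. Choose $f_1\in C_c^\infty(B\setminus\overline\Omega)$ with $\int f_1=\int f$. Since $\Omega\cup B$ is connected, $f-f_1=\nabla\cdot X_1$ for some $X_1\in C_c^\infty(\Omega\cup B;\mathbb R^d)$. The field $X=X_0+X_1$ satisfies $\nabla\cdot X\ge1$ in $\Omega$ and is a positive multiple of $Y$ near $\overline{\Gamma_w}$.

Now put $\xi=Gv^2X$ and $\psi_t(x)=x+t\xi(x)$. For small $t\ge0$, the map $\psi_t$ is bi-Lipschitz and takes $\Omega$ into $\Omega$. Since $U$ is curl-free,

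$$
(D\psi_t)^T(U\circ\psi_t)=U+\nabla\phi_t ,
$$

where $\phi_t(x)$ is the increment of a local potential along the segment from $x$ to $\psi_t(x)$. The function $\phi_t$ is Lipschitz and vanishes near $\Gamma_D$, so it belongs to $V$. Minimality and $W\ge0$ give

$$
\int_\Omega W\big((D\psi_t)^T(U\circ\psi_t)\big)\ge\int_\Omega W(U)\ge\int_\Omega W(U\circ\psi_t)\det D\psi_t .
$$

Expand the two outer integrands to first order in $t\nabla\xi$, subtract, and divide by $t$. Since $U\circ\psi_t\to U$ in $L^1$, we obtain

$$
\int\big(W(U)I-\rho\,U\otimes U\big):\nabla\xi\le0 .
$$

Also $\int\nabla\cdot\xi\le0$, because $|\psi_t(\Omega)|\le|\Omega|$. Hence

$$
\int\Pi:\nabla\xi\le0,\qquad\Pi=(c_*+W(U))I-\rho\,U\otimes U,\qquad c_*=\int_0^1rj'(r)\,dr>0 .\tag{3.4}
$$

The tensor $-\Pi$ is the momentum flux, with the pressure shifted by a constant. The shift is chosen so that the eigenvalue of $\Pi$ along $U$ vanishes at sonic speed. That eigenvalue is

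$$
c_*+W(U)-qj(q)=\int_q^1rj'(r)\,dr\approx\omega^2 .
$$

The other eigenvalues are bounded, and $\Pi=c_*I+O(q^2)$. Consequently,

$$
\Pi:\nabla X\ge c_*-Cq^2,\qquad|\Pi U|\lesssim\omega^2q,\qquad|\Pi\nabla v|\lesssim|\nabla v|_U .
$$

Inserting $\xi=Gv^2X$ in (3.4) gives $N\lesssim Q+(NR)^{1/2}+(NJ)^{1/2}$. Young's inequality completes the proof. ∎

**Lemma 3.5.** *In case (b), $R\lesssim Q+J$.*

*Proof.* Since $q_{\max}<1$, the equation is uniformly elliptic, and $\Phi$ is smooth in $\Omega\cup\Gamma_w$ by the regularity theory for conormal problems [8]. This is used only to justify the calculations; no regularity bound enters the constants.

Put $A=W''(U)$ and $p=q^2/2$. Differentiating the equation gives $\nabla\cdot(A\nabla U_k)=0$ for each component $U_k$. Hence

$$
\nabla\cdot(A\nabla p)=s:=\sum_k|\nabla U_k|_U^2 .
$$

Write $S=\int Gv^2s$. Testing with $Gv^2$ yields

$$
S=\int_{\Gamma_w}Gv^2A\nabla p\cdot\nu-2\int Gv\,A\nabla p\cdot\nabla v-\lambda\int Gv^2AU\cdot\nabla p .\tag{3.5}
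$$

We estimate the three terms in turn.

On the wall $A\nu=\rho\nu$. Differentiating $U\cdot\nu=0$ along the tangent vector $U$ gives $\partial_\nu p=-U\cdot(\nabla\nu)U$. The first term is therefore at most $C\int_{\Gamma_w}Gq^2v^2$.

To bound this integral, put $\Xi=(q^2I-U\otimes U)Y$, with $Y$ as in Lemma 3.4. Then $-\Xi\cdot\nu\ge cq^2$ on the wall, while $\Xi\cdot\nabla G=0$ and $|\Xi\cdot\nabla v|\lesssim q^2|\nabla v|_U$ in $\Omega$. Furthermore,

$$
\sum_k\partial_k(q^2\delta_{kl}-U_kU_l)=\sum_k(U\wedge\nabla U_k)_{kl},
$$

so $|\nabla\cdot\Xi|\lesssim q^2+qs^{1/2}$ by (3.2). The divergence theorem for $Gv^2\Xi$ gives

$$
\int_{\Gamma_w}Gq^2v^2\lesssim Q+(QS)^{1/2}+(QJ)^{1/2}.
$$

Since $|\nabla p|_U\le qs^{1/2}$, the second term of (3.5) is at most $2(SJ)^{1/2}$.

For the third term define

$$
\kappa(q)=\int_q^1\frac{rj'(r)}{\rho(r)}\,dr\approx\omega^2 .
$$

Since $AU=j'(q)U$, we have $AU\cdot\nabla p=-\rho U\cdot\nabla\kappa$. Testing the flow equation with $Gv^2\kappa$ shows that the third term equals

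$$
\lambda\int Gv^2\rho U\cdot\nabla\kappa=-\lambda^2\!\int G\kappa\rho q^2v^2-2\lambda\int G\kappa\rho\,v\,U\cdot\nabla v\le-cR+C(RJ)^{1/2}.
$$

Altogether,

$$
S+R\lesssim Q+(QS)^{1/2}+(QJ)^{1/2}+(SJ)^{1/2}+(RJ)^{1/2}.
$$

Young's inequality gives $S+R\lesssim Q+J$. ∎

*Proof of Theorem 3.1.* In case (a) we have $R=0$, and Lemma 3.3 gives $Q\lesssim(NJ)^{1/2}$. Lemma 3.4 then gives $N\lesssim(NJ)^{1/2}+J$, so $N\lesssim J$.

In case (b), note that $\theta\le j(q_{\max})/j(1)<1$. Lemmas 3.4 and 3.5, together with $Q\le N$, give

$$
N\lesssim Q+J,\qquad R\lesssim N+J .
$$

Since $q^2\le q$ and $j(1)-j(q)\lesssim\omega^2$, Lemma 3.3 gives

$$
(1-\theta)Q\lesssim\int Gq\,\omega^2v^2+(NJ)^{1/2}\le\lambda^{-1}(NR)^{1/2}+(NJ)^{1/2}.
$$

Therefore, with a constant $C_*$ independent of $\lambda$,

$$
N\le C_*J+\frac{C_*}{1-\theta}\Big(\frac{N+J}{\lambda}+(NJ)^{1/2}\Big).
$$

The choice $\lambda=2C_*/(1-\theta)$ gives $N\lesssim(1-\theta)^{-2}J$. Finally, $|\nabla\Phi|\le1$ in a Lipschitz domain, so $\max G/\min G\le e^{C\lambda}$. Removing the weight proves (3.1). ∎

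**Remark 3.1.** By dominated convergence, (3.1) passes to almost everywhere limits of flows that share the constant $C_F$. Thus it also holds for sonic limits of the flows in (b), provided $\theta$ stays away from $1$.

## 4. The convergence of the additive and multiplicative algorithms

Denote the iteration error and the discretization error by

$$
E_n=F(u^n)-F(u_h),\qquad\Theta=F(u_h)-F(u).
$$

**Theorem 4.1.** *Assume (2.5), (2.8) and (3.1), with $C_F\ge1$. There is $c>0$ such that, with $\sigma=c\,\delta^2/C_F$, the following holds for both algorithms and every $u^0\in V^h$.*

(a) *If $V^h=V$, then $E_{n+1}\le(1-\sigma)E_n$ for all $n\ge0$.*

(b) *For general $V^h$, we have $E_{n+1}\le(1-\sigma/2)E_n$ whenever $E_n\ge\Theta$. Moreover,*

$$
E_n\le\max\Big\{(1-\sigma/2)^{n/2}E_0,\ \Big(\frac{12}{\sigma n}\Big)^3\Theta\Big\},\qquad n\ge1 .\tag{4.1}
$$

(c) *Suppose in addition that every $e\in V^h$ is a sum of $e_i\in V_i$, $0\le i\le m$, with $\sum_i\|\nabla e_i\|^2\le C_1^2\|\nabla e\|^2$, where $C_1\ge1$. Then (a) and (b) hold with*

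$$
\sigma=c\Big(\frac{\delta^2}{C_F}+\frac{1-q_{\max}}{C_1^2}\Big).\tag{4.2}
$$

Two lemmas are needed. Put

$$
D(\eta,\xi)=W(\eta)-W(\xi)-W'(\xi)\cdot(\eta-\xi),\qquad D_F(v,w)=F(v)-F(w)-\langle F'(w),v-w\rangle,
$$

and

$$
\Psi(\zeta)=\min(|\zeta|,1)\,|\zeta|^2,\qquad\varphi_\xi(\zeta)=|\zeta|_\xi^2+\Psi(\zeta).
$$

The assumptions on $j$ make $W''$ bounded and Lipschitz. Hence

$$
|\zeta|_\eta^2\le|\zeta|_\xi^2+C\min(|\xi-\eta|,1)\,|\zeta|^2 .\tag{4.3}
$$

Considering separately $|\zeta|\ge\varepsilon|\xi-\eta|$ and $|\zeta|<\varepsilon|\xi-\eta|$, we also have

$$
\min(|\xi-\eta|,1)\,|\zeta|^2\le\varepsilon^{-1}\Psi(\zeta)+\varepsilon^2\Psi(\xi-\eta),\qquad0<\varepsilon\le1 .\tag{4.4}
$$

**Lemma 4.2.** *We have $D(\xi+\zeta,\xi)\approx\varphi_\xi(\zeta)\lesssim|\zeta|^2$. Moreover, for $v,w,z\in V$ and $0\le t\le1$,*

$$
\begin{gathered}
D_F(v,w)\approx D_F(w,v),\qquad D_F(v,w)\lesssim D_F(v,z)+D_F(z,w),\\
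D_F(z+tv,z)\lesssim t^2D_F(w+v,w)+D_F(w,z).
\end{gathered}\tag{4.5}
$$

*Proof.* Taylor's formula gives

$$
D(\xi+\zeta,\xi)=\int_0^1(1-t)\,|\zeta|_{\xi+t\zeta}^2\,dt .
$$

The upper bound follows from (4.3). For the lower bound, (4.3) shows that it suffices to prove $D(\xi+\zeta,\xi)\gtrsim\Psi(\zeta)$.

Let $\zeta\ne0$, let $b$ be the distance from the origin to the line $\xi+\mathbb R\zeta$, and put $r(t)=|\xi+t\zeta|$. At the point $\xi+t\zeta$ we have $|\zeta_\perp|=b|\zeta|/r$.

If $b\ge1/4$, then at every point either $\omega(r)\ge1/2$ or $|\zeta_\perp|\ge|\zeta|/6$. The claim follows from (2.6).

If $b<1/4$, then $|r'(t)|\ge\frac{\sqrt3}{2}|\zeta|$ wherever $r\ge1/2$. Put $\tau=\min(|\zeta|,1)/20$. Since $r$ has two monotone branches, the set of $t$ with $\omega(r(t))<\tau$ has measure at most $5\tau/|\zeta|\le1/4$. Integrating over the rest of $[0,1/2]$ gives $D\gtrsim\tau|\zeta|^2$, as required.

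The function $\varphi_\xi$ is even and satisfies

$$
\varphi_\xi(t\zeta)\le t^2\varphi_\xi(\zeta),\qquad\varphi_\xi(\zeta+\zeta')\lesssim\varphi_\xi(\zeta)+\varphi_\xi(\zeta'),\qquad\varphi_\eta(\zeta)\lesssim\varphi_\xi(\zeta)+\Psi(\xi-\eta).
$$

The last inequality uses (4.3) and (4.4). Integration gives (4.5). ∎

Define the local energy gains

$$
g_i(w)=F(w)-F(w+T_i(w)),\qquad g(w)=\sum_{i=0}^mg_i(w).
$$

By optimality of $T_i(w)$,

$$
g_i(w)=D_F(w,w+T_i(w)),\qquad-\langle F'(w),v\rangle\le g_i(w)+D_F(w+v,w),\quad\forall v\in V_i .\tag{4.6}
$$

**Lemma 4.3.** *For both algorithms, $E_n-E_{n+1}\approx g(u^n)$ and $g(u^{n+1})\lesssim g(u^n)$.*

*Proof.* We first show that

$$
g_i(w)\lesssim g_i(z)+D_F(w,z).\tag{4.7}
$$

Let $v=T_i(w)$ and $0<t\le1$. The three-point identity gives

$$
\langle F'(z)-F'(w),tv\rangle=D_F(w+tv,w)+D_F(w,z)-D_F(w+tv,z).
$$

By convexity, (4.6) and (4.5),

$$
\begin{aligned}
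t\,g_i(w)&\le-\langle F'(w),tv\rangle\\
&\le g_i(z)+D_F(z+tv,z)+D_F(w+tv,w)+D_F(w,z)\\
&\lesssim g_i(z)+D_F(w,z)+t^2g_i(w).
\end{aligned}
$$

A small fixed $t$ gives (4.7).

For Algorithm 2.1, write $w=u^n$. Convexity, (4.5) and (4.6) give

$$
\sum_i\alpha_ig_i(w)\le E_n-E_{n+1}\le-\sum_i\alpha_i\langle F'(w),T_i(w)\rangle\lesssim g(w).
$$

For Algorithm 2.2 we have

$$
E_n-E_{n+1}=\sum_ig_i(w_i),\qquad D_F(w_0,w_i)\lesssim\sum_{k<i}g_k(w_k).
$$

Thus (4.7) gives $g_i(w_0)\lesssim\sum_{k\le i}g_k(w_k)$. With the two points exchanged, it gives $g_i(w_i)\lesssim\sum_{k\le i}g_k(w_0)$ by induction on $i$. This proves the first assertion.

For both algorithms $D_F(u^{n+1},u^n)\lesssim g(u^n)$, so the second assertion follows from (4.7). ∎

*Proof of Theorem 4.1.* Put $w=u^n$, $e=u_h-w$ and $E=E_n$. We may assume $E>0$. Note that $E=D_F(w,u_h)$ and $\Theta=D_F(u_h,u)$. Let

$$
\varepsilon=\Big(\frac E{E+\Theta}\Big)^{1/3}.
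$$

Apply (4.3) and (4.4) with $\eta=U$, $\xi=U_0+\nabla u_h$ and $\zeta=\nabla e$. By Lemma 4.2,

$$
\int|\nabla e|_U^2\lesssim\varepsilon^{-1}E+\varepsilon^2\Theta\le2\varepsilon^{-1}E .\tag{4.8}
$$

For any decomposition $e=\sum_ie_i$ with $e_i\in V_i$, convexity and (4.6) give

$$
tE\le-t\langle F'(w),e\rangle\le g(w)+\sum_iD_F(w+te_i,w),\qquad0<t\le1 .\tag{4.9}
$$

Use the decomposition (2.8) and write $\nabla e_i=\chi_i\nabla e+(\nabla e_i-\chi_i\nabla e)$. Lemma 4.2, (3.1) and (4.8) yield

$$
\sum_iD_F(w+te_i,w)\lesssim t^2\big(E+\delta^{-2}\|e\|^2\big)\lesssim t^2\Lambda\varepsilon^{-1}E,\qquad\Lambda=C_F/\delta^2\ge1 .
$$

Taking $t$ to be a small multiple of $\varepsilon/\Lambda$ in (4.9), we get $g(w)\gtrsim\varepsilon E/\Lambda$. By Lemma 4.3,

$$
E_{n+1}\le\Big(1-\sigma\Big(\frac{E_n}{E_n+\Theta}\Big)^{1/3}\Big)E_n .\tag{4.10}
$$

In the situation of (c), with $q_{\max}<1$, the second decomposition gives

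$$
\sum_iD_F(w+te_i,w)\lesssim t^2C_1^2\|\nabla e\|^2\lesssim\frac{t^2C_1^2}{1-q_{\max}}\int|\nabla e|_U^2 .
$$

We may therefore also take $\Lambda=C_1^2/(1-q_{\max})$. The better of the two choices proves (4.10) with $\sigma$ as in (4.2).

Inequality (4.10) contains (a) and the first assertion of (b). It also gives (4.1) if $\Theta=0$, or if $E_k\ge\Theta$ for all $k<n/2$. In the remaining case, $y_k=E_k/\Theta\le1$ from some index $k<n/2$ on, and

$$
y_{k+1}\le y_k\big(1-\tfrac\sigma2y_k^{1/3}\big).
$$

Unless the error has vanished, $y_k^{-1/3}$ then increases by at least $\sigma/6$ at each step. Hence $y_n\le(12/(\sigma n))^3$. ∎

**Remark 4.1.** Lemma 4.2 and (3.1) convert these estimates into bounds for the potential and the velocity:

$$
C_F^{-1}\|u^n-u\|^2+\int\Psi(\nabla(u^n-u))\lesssim E_n+\Theta,\qquad\Theta\lesssim\inf_{v\in V^h}\|\nabla(u-v)\|^2 .
$$

## 5. Applications to external and internal flows

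### 5.1. Decomposition of the space

Cover $\Omega$ by subdomains with overlap $\delta$, coloured with $m$ colours so that subdomains of the same colour are disjoint. Let $\Omega_i$ be the union of those of colour $i$, and let $V_i$ consist of the functions in $V^h$ that vanish outside $\Omega_i$. Take a subordinate partition of unity with $|\nabla\chi_i|\le C/\delta$.

If $V^h=V$, then $e_i=\chi_ie$ satisfies (2.8).

Suppose instead that $V^h$ consists of continuous piecewise linear functions on a shape-regular mesh that resolves $\Gamma_D$ and the subdomains. Take $e_i=I_h(\chi_ie)$, where $I_h$ is nodal interpolation. For $x$ in an element $\tau$,

$$
|\nabla e_i(x)-\chi_i(x)\nabla e(x)|=\big|\nabla I_h\big((\chi_i-\chi_i(x))e\big)(x)\big|\le C\delta^{-1}\max_\tau|e| .
$$

This gives (2.8) with $C_0$ independent of the mesh size. Since (2.8) is preserved by bi-Lipschitz maps, it also holds for mapped meshes that fit curved walls exactly.

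### 5.2. Flow past a body

**Example 5.1.** Let $\Omega$ be a ball or box from which a compact Lipschitz obstacle $O$ in its interior has been removed. Let $\Gamma_D$ be the outer boundary. If $d=2$, assume that $O$ is connected. If $d\ge3$, assume that $\mathbb R^d\setminus O$ is simply connected.

Any $\beta\in Z$, extended by zero, is curl-free in $\mathbb R^d\setminus O$ and has no circulation. Hence $\beta=\nabla\phi$ with $\phi\in W^{1,1}(\Omega)$ vanishing on $\Gamma_D$. Since $\rho U$ is bounded, such $\phi$ are admissible test functions in (2.2). It follows that $\theta=0$.

Theorems 3.1(a) and 4.1 therefore give $\sigma=c\,\delta^2$ for every flow with $M\le1$ and every initial guess. Lifting profiles with a wedge-shaped trailing edge are included, and nothing is assumed about the sonic set.

### 5.3. Flow through a nozzle

**Example 5.2.** Let $\Omega$ be simply connected, with smooth walls of bounded curvature. Let $\Gamma_D$ have two components, an inlet and an outlet. Then $Z$ consists of the gradients of $W^{1,1}$ functions that are constant on each component. Consequently,

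$$
\theta=\frac{|\text{mass flux}|}{j(1)\,\mathcal A},\qquad\mathcal A=\inf\Big\{\int_\Omega|\nabla\phi|:\ \phi=0\text{ on the inlet},\ \phi=1\text{ on the outlet}\Big\}.
$$

By the coarea formula, $\mathcal A$ is the least area of a cross-section. For each $\theta_0<1$, Theorems 3.1(b) and 4.1 give one rate for all strictly subsonic flows with $\theta\le\theta_0$, however close their peak Mach number is to $1$.

The next example shows that a condition on $\theta$ is needed.

**Example 5.3.** Let $\Omega=(0,1)^2$, with walls $y=0$ and $y=1$. Take $U=U_0=(q,0)$ with $1/2\le q\le1$, so that $u=0$ and $\theta=j(q)/j(1)$. Let $V^h=V$, $V_0=\{0\}$, $\Omega_1=\{y<2/3\}$ and $\Omega_2=\{y>1/3\}$.

Start from $w=\epsilon\sin\pi x$ with $\epsilon>0$ small. By Lemma 4.2, $E_0\approx(1-q+\epsilon)\epsilon^2$. For $v\in V_i$,

$$
|\langle F'(w),v\rangle|=\Big|\int j'(q+w_x)\,w_{xx}\,v\Big|\lesssim(1-q+\epsilon)\,\epsilon\,\|v\|,
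$$

while $D_F(w+v,w)\gtrsim\|v_y\|^2\gtrsim\|v\|^2$. Hence $g(w)\lesssim(1-q+\epsilon)^2\epsilon^2$. Lemma 4.3 gives, for both algorithms,

$$
E_0-E_n\le C^n(1-q+\epsilon)E_0,\qquad n\ge1 .
$$

As $q\uparrow1$ and $\epsilon\downarrow0$, any fixed number of iterations removes a vanishing fraction of the error. No convergence rate is therefore uniform over all subsonic flows in this channel.

### 5.4. The two level method

Let $\Omega$ be a polyhedron, and let $V_0$ be the piecewise linear space on a coarse mesh of size $H$ that resolves $\Gamma_D$. Take subdomains of diameter comparable to $H$ and overlap $\delta\approx H$. The standard stable decomposition [16, Chapter 3] gives a constant $C_1$ independent of the mesh sizes. For $\theta=0$, formula (4.2) becomes

$$
\sigma\approx H^2+1-M .\tag{5.1}
$$

This order cannot be improved.

**Example 5.4.** Let $\Omega=(0,1)^2$, $\Gamma_D=\partial\Omega$ and $V^h=V$. Take $U=U_0=(q,0)$ with $1/2\le q\le1$, so that $\theta=0$. Let the coarse mesh consist of squares of side $H$ cut by parallel diagonals, and start from

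$$
w=\epsilon\sin(2\pi x/H)\sin\pi y .
$$

For fixed $H$ and $\epsilon\to0$,

$$
-\nabla\cdot W'(U+\nabla w)=\mu w+O(\epsilon^2),\qquad E_0=\tfrac12\mu\|w\|^2+O(\epsilon^3),
$$

where $\mu=\rho(q)\pi^2+j'(q)(2\pi/H)^2\approx1+(1-q)H^{-2}$.

The field $b=(-w_y,\,q+w_x)$ is divergence-free and orthogonal to $U+\nabla w$. For small $\epsilon$ it is bounded and $b_2\ge1/4$. Suppose $v$ vanishes outside one subdomain, and let $(x_0,y_0)$ be a point of that subdomain. Then

$$
\int b_2v^2=-2\int(y-y_0)\,v\,b\cdot\nabla v .
$$

Summing over the subdomains of one colour and using Lemma 4.2, we get

$$
\|v\|^2\lesssim H^2\|b\cdot\nabla v\|^2\lesssim H^2D_F(w+v,w),\qquad v\in V_i,\ i\ge1 .
$$

Hence $g_i(w)\lesssim H^2\mu^2\|w\|^2+O(\epsilon^4)$ for $i\ge1$.

The same argument on all of $\Omega$ gives $\|v\|^2\lesssim D_F(w+v,w)$ for $v\in V_0$. On each horizontal line, a coarse basis function is a convolution with the indicator of an interval of length $H$. It is therefore orthogonal to $w$ in $L^2$, and so $g_0(w)=O(\epsilon^4)$. Lemma 4.3 now gives, for both algorithms,

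$$
\limsup_{\epsilon\to0}\frac{E_0-E_1}{E_0}\lesssim H^2\mu\approx H^2+1-M .
$$

## 6. Conclusion

For potential flow, the conservation laws supply the coercivity that the energy density loses at the speed of sound. With a fixed decomposition, both Schwarz methods converge uniformly up to $M=1$ for the external flows of Example 5.1. For the flows of Theorem 3.1(b), the same holds as long as the flow stays away from choking.

For finite elements, the uniform linear rate is proved down to the discretization error, after which (4.1) gives an algebraic bound. We do not claim that the exponential dependence on $1/(1-\theta)$ is sharp. Flows with supersonic regions are not covered.
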